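\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\fr}{\mathfrak{g}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Non-Convergence and Finite-Time Blow-Up of\\ Sigma Flows into Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
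The \textit{sigma flow} of Cassel, Boll, Petra, Albers and Schn\"orr is a harmonic map heat flow into a statistical manifold. Their convergence analysis concerns the probability simplex with $c$ labels, with the Fisher-Rao metric regularized by $\veps\II$ for $\veps>(c^2-1)/(2e)$. This paper shows how far that analysis extends. The main tool is a flexibility theorem: for $\alpha\neq\pm1$, every smooth compact domain in $\R^n$ is isotopic to one whose boundary is strictly convex for the $\alpha$-connection of some $n$-dimensional exponential family on a finite set.

We obtain two-dimensional families whose Fisher-Rao metric has a closed geodesic. We also obtain three-dimensional families in which the sigma flow \textit{blows up} in arbitrarily short time, for an open set of initial data, on every closed oriented surface with a fixed metric. Both phenomena persist for small $\veps$. They also occur on the simplex with three and four labels, respectively, and for any $\veps$, after the Hessian of a suitable $C^2$-small function is added to the regularizer.

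Conversely, fix the domain metric, use the Levi-Civita connection and omit the entropic term. Then the flow converges in every exponential family on a finite set if $\veps>R^2/8$, where $R$ is the radius of the sufficient statistic, and the order $R^2$ is optimal. On the unmodified simplex it converges for all $\veps\ge0$, whereas the exact threshold for the Lyapunov functional of Cassel et al.\ is asymptotic to $(\log c)/(12\sqrt3)$.
\end{abstract}

\section{Introduction}
\subsection{Overview, Motivation}

Geometric diffusion equations serve in imaging to smooth data with values in a manifold. If the data are label probabilities, a natural target is a statistical manifold with its Fisher-Rao metric. The \textit{sigma flow} \cite{CBPAS} is the harmonic map heat flow for such a target, with a domain metric that may depend on the state and with an optional entropic force. Three features of that work lead to the question studied here.
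\begin{enumerate}[(1)]
\item \textit{Regularization.} On the simplex with $c$ labels, \cite[Prop.~4.10]{CBPAS} provides a Lyapunov functional after the Fisher-Rao metric $\fr$ is replaced by $\fr+\veps\II$, where
\begin{equation}\label{eq:source}
\veps>\frac{c^2-1}{2e}.
\end{equation}
Existence and global convergence are left open there.
\item \textit{Hessian structure.} The flow is determined by a single convex potential, so it makes sense in every exponential family. A softmax layer $\theta\mapsto\operatorname{softmax}(W\theta)$ is such a family, and the simplex is the case of maximal dimension.
\item \textit{Two linear extremes.} Without the entropic term, the flows of the $\alpha$-connections with $\alpha=\pm1$ are linear heat equations in the natural and in the mean parameters. The Fisher-Rao flow is the average of these two equations \cite[Prop.~4.14]{CBPAS}.
\end{enumerate}
Since the target is also contractible, one might expect global existence and convergence to a constant in every exponential family, without regularization. The \textit{goal of this paper} is to construct families in which both fail, and to determine the order of regularization that restores them.

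\subsection{Related Work}

\subsubsection{Hessian and Information Geometry}
We refer to \cite{AN} for background. Amari and Armstrong \cite{AA}, and independently Bryant, showed that analytic surface metrics are locally Hessian, whereas generic metrics in dimension at least three are not. Thus one cannot simply prescribe a target metric with the desired behavior. The sectional curvature of exponential families is studied in \cite{CP}, and geodesic convexity of divergences for the unregularized Fisher-Rao metric in \cite{CCHHW}. We are not aware of earlier examples of closed geodesics, or of singular harmonic map flows, in exponential families on finite sets.

Our construction adds rank-one terms by successive corrugations, a scheme due to Nash \cite{Nas}. The gain in each step is the mean of a product of two correlated oscillations. A related effect underlies the parabolic counterexamples of Chen and Safonov \cite{CS}. The passage to finite families is an elementary real analogue of approximation by Bergman metrics \cite{Tia,Zel}.

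\subsubsection{Harmonic Map Heat Flow}
Convex functions on the target are a classical route to regularity \cite{DL}. Finite-time blow-up on surfaces was first proved by Chang, Ding and Ye \cite{CDY}. Qing and Tian \cite{QT} proved the no-neck theorem and pointed out that it can force blow-up. Chen and Li \cite{CL} carried this out with infinitely many homotopy classes of bounded energy, and Liu and Yin \cite{LY} recast their argument, for biharmonic maps, in terms of a width. Section \ref{sec:blowup} follows this method. It needs a target with nontrivial topology, which an exponential family does not have. What is new here is a trapping region that supplies this topology.

\subsection{Contribution and Organization}

Our examples have dimension $n$ and are of two types:
\begin{enumerate}[(A)]
\item the simplex with $n+1$ labels and metric $\fr+\veps\II+D^2\rho$, where $\veps\geq0$ is arbitrary and $\rho$ is a suitable compactly supported function of arbitrarily small $C^2$-norm;
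\item suitable softmax families with many labels and metric $\fr+\veps\II$, for all small $\veps\geq0$, including $\veps=0$.
\end{enumerate}
\begin{description}
\item[Section \ref{sec:setting}] sets up the flow for a general potential.
\item[Section \ref{sec:convex}] proves that, for $\alpha\neq\pm1$, convex domains of every isotopy type occur in examples of both types.
\item[Section \ref{sec:flows}] deduces two failures. For $n\geq2$, $\alpha\ne\pm1$ and no entropic term, there are data on the torus that do not converge uniformly to a constant, however the domain metrics are chosen. For $n\geq3$, $\alpha=0$ and a fixed metric on a closed oriented surface, solutions blow up, with or without the entropic term.
\item[Section \ref{sec:bounds}] gives matching positive results in the \textit{basic case}: fixed domain metric, $\alpha=0$, no entropic term. They show that the order $R^2$ of the regularization is optimal, and that for $\veps>0$ and surface domains so are the dimensions $2$ and $3$. The unmodified simplex always gives convergence in this case, so an example has to change the family or the regularizer. Finally, \eqref{eq:source} is replaced by an asymptotically sharp threshold.
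\end{description}

\section{Exponential Families and Sigma Flows}\label{sec:setting}
\subsection{Basic Notation}
Throughout, $M$ is a closed, connected, oriented manifold and all maps are smooth unless stated otherwise. The symbols $D$, $|\cdot|$ and $\la\cdot,\cdot\ra$ refer to the Euclidean structure of $\R^n$, with coordinates $\theta^1,\dots,\theta^n$.

A \textit{potential} is a function $\Psi\colon\R^n\to\R$ with $G:=D^2\Psi\succ0$. Put $\beta=(1-\alpha)/2$. The $\alpha$-connection has Christoffel symbols $\Gamma^i_{jk}=\beta G^{il}\partial_l\partial_j\partial_k\Psi$, and $\alpha=0$ gives the Levi-Civita connection of $G$. The covariant Hessian of a function $F$ is
\begin{equation}\label{eq:hess}
\nabla^2F(v,v)=D^2F(v,v)-\beta\,D^3\Psi(v,v,X),\qquad X:=G^{-1}dF .
\end{equation}
Multiplying $\Psi$ by a positive constant does not change the connection.

\subsection{Softmax Families}
Let $W\in\R^{c\times n}$ have rows $W_a$ that affinely span $\R^n$, and let $R(W)$ be the radius of the smallest ball containing them. The family $p(\theta)=\operatorname{softmax}(W\theta)$ has the potentials
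\begin{equation}
\psi_W(\theta)=\log\sum_a e^{\la W_a,\theta\ra},\qquad
\Psi_{W,\veps}=\psi_W+\frac\veps2|\theta|^2,\qquad\veps\geq0,
\end{equation}
and the Fisher-Rao metric $\fr=D^2\psi_W$. With $\eta=\sum_ap_aW_a$ and $\tilde v_a=\la W_a-\eta,v\ra$, one has
\begin{equation}\label{eq:cumulants}
\fr(v,v)=\sum_ap_a\tilde v_a^2,\qquad D^3\psi_W(v,v,X)=\sum_ap_a\tilde v_a^2\tilde X_a .
\end{equation}
The setting of \cite{CBPAS}, which we call the \textit{standard simplex}, is $n=c-1$, $W_0=0$ and $W_i=e_i$. Its potential $\psi_W$ is denoted by $\psi$.

\subsection{Sigma Flows}
Given metrics $h_t$ on $M$ and a mass $m\geq0$, the sigma flow of maps $\theta_t\colon M\to\R^n$ is
\begin{equation}\label{eq:flow}
\partial_t\theta=\tau(\theta)+m^2\theta,\qquad
\tau(\theta)^i=\Delta_{h_t}\theta^i+\Gamma^i_{jk}(\theta)\la d\theta^j,d\theta^k\ra_{h_t}.
\end{equation}
The term $m^2\theta$ is the entropic term. In \cite{CBPAS}, $h_t=\mathcal O(\theta_t)$ for an operator $\mathcal O$, and constant operators are admissible. For a fixed metric $h$ the system is semilinear parabolic. It then has a unique maximal smooth solution, which continues as long as $\theta$ and $d\theta$ stay bounded. The chain rule gives
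\begin{equation}\label{eq:chain}
(\partial_t-\Delta_{h_t})F(\theta)=-\tr_{h_t}\nabla^2F(d\theta,d\theta)+m^2\la DF(\theta),\theta\ra .
\end{equation}
Let $E(\theta)=\frac12\int_M|d\theta|^2_{h,G}$ and $\varphi=\la\theta,D\Psi\ra-\Psi$, so that $d\varphi=G\theta$. For $\alpha=0$ and fixed $h$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\Big(E(\theta_t)-m^2\int_M\varphi(\theta_t)\Big)=-\|\partial_t\theta\|^2_{L^2},
\end{equation}
where the norm is taken with respect to $G$.

\section{Convex Domains of Arbitrary Topology}\label{sec:convex}
This section contains the main construction. Section \ref{sec:hessian} works with general potentials, and Section \ref{sec:finite} passes to finite families. We assume $n\geq2$.

\begin{definition}[$\alpha$-convex domain]
A \textit{defining function} is a function $F\colon\R^n\to\R$ that tends to $+\infty$ at infinity and has $0$ as a regular value. We call $\Omega=\{F\leq0\}$ a \textit{domain} and put
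\[
\mcT(F)=\{(\theta,v)\colon F(\theta)=0,\ dF(v)=0,\ |v|=1\}.
\]
The domain is \textit{$\alpha$-convex} for $\Psi$ if $\nabla^2F(v,v)>0$ on the compact set $\mcT(F)$.
\end{definition}

\subsection{Convexification of Hessian Potentials}\label{sec:hessian}
For all $(\theta,v)\in\R^n\times\R^n$, define
\begin{equation}\label{eq:PQ}
P=D^2F(v,v),\qquad P^*=P-D^3\Psi(v,v,X),\qquad Q=(1-\beta)P+\beta P^* .
\end{equation}
Thus $P$ and $P^*$ are the Hessians for $\alpha=1$ and $\alpha=-1$, and $Q=\nabla^2F(v,v)$. The first lemma makes $P$ and $P^*$ oscillate independently. The second rescales $P^*$ and leaves $P$ fixed.

\begin{lemma}[corrugation]\label{lem:corr}
Let $\Psi$ be a potential, $F$ a defining function and $1\le j\le n$. Let $u,w$ be smooth $2\pi$-periodic functions with mean zero. For large $k$ there are a defining function $F_k$ and a potential $\Psi_k$, the latter equal to $\Psi$ outside a compact set independent of $k$, such that
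\[
\|F_k-F\|_{C^1}+\|\Psi_k-\Psi\|_{C^2}=O(1/k)
\]
and, uniformly on $\mcT(F_k)$,
\begin{equation}\label{eq:corr}
P_k=P+u(k\theta^j)(v^j)^2,\qquad P_k^*=P^*+w(k\theta^j)(v^j)^2+O(1/k).
\end{equation}
The domains of $F$ and $F_k$ are isotopic.
\end{lemma}
\begin{proof}
Choose periodic $U,V$ with $U''=u$ and $V''=u-w$. Choose $\chi\in C_c^\infty(\R)$ with $\chi(s)=s$ for $|s|\leq1$. Since $dF(X)>0$ near $\{F=0\}$, we may set
\begin{equation}
F_k=F+k^{-2}U(k\theta^j),\qquad
\Psi_k=\Psi+k^{-3}\,\frac{V(k\theta^j)\,\chi(kF)}{dF(X)} .
\end{equation}
Each derivative costs at most a factor $k$. This gives the norm bounds, and $D^2\Psi_k\succ0$ for large $k$. All convex combinations of $F$ and $F_k$ are then defining functions, which gives the isotopy. The formula for $P_k$ is immediate.

On $\{F_k=0\}$ we have $F=O(k^{-2})$. Near this set, therefore, $\Psi_k-\Psi=k^{-2}V(k\theta^j)f$, where $f=F/dF(X)$ does not depend on $k$. Put $X_k=(D^2\Psi_k)^{-1}dF_k=X+O(1/k)$. On $\mcT(F_k)$,
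\[
f=O(k^{-2}),\qquad df(v)=O(1/k),\qquad df(X_k)=1+O(1/k).
\]
The Leibniz rule yields
\begin{align*}
D^3(\Psi_k-\Psi)(v,v,X_k)
&=kV'''(v^j)^2X_k^j\,f+V''\big[(v^j)^2df(X_k)+2v^jX_k^j\,df(v)\big]+O(1/k)\\
&=(u-w)(k\theta^j)\,(v^j)^2+O(1/k).
\end{align*}
Since $D^3\Psi(v,v,X_k)=D^3\Psi(v,v,X)+O(1/k)$, the formula for $P_k^*$ follows.
\end{proof}

\begin{lemma}[normal stretching]\label{lem:stretch}
Let $\Psi$ be a potential, $F$ a defining function and $\Sigma=\{F=0\}$. Let $0<\sigma\le\frac12$, and let $\nu$ be a smooth function with $|\nu|\leq\sigma$. There is a function $\Psi'$, equal to $\Psi$ outside any prescribed neighborhood of $\Sigma$, with
\[
\|\Psi'-\Psi\|_{C^2}\leq C\sigma\max_\Sigma\|G\|,
\]
where $C$ depends only on $n$. If $\Psi'$ is a potential, the pair $(\Psi',F)$ satisfies
\begin{equation}\label{eq:stretch}
P'=P,\qquad P'^*=(1+\nu)P^*\qquad\text{on }\mcT(F).
\end{equation}
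\end{lemma}
\begin{proof}
Define $\mu$ by $1+\mu=(1+\nu)^{-1}$, so that $|\mu|\leq2\sigma$, and put $s=\mu/dF(X)$ near $\Sigma$. Fix $\zeta\in C_c^\infty(\R)$ with $\zeta(t)=t^2/2$ near $0$. For small $\lambda>0$ set
\[
\Psi'=\Psi+s\lambda^2\zeta(F/\lambda).
\]
As $\lambda\to0$, the difference tends to zero in $C^1$ and its support shrinks to $\Sigma$. Its Hessian is $s\,\zeta''(F/\lambda)\,dF\otimes dF+O(\lambda)$. Since $|dF|^2\leq\|G\|\,dF(X)$, the norm bound holds for small $\lambda$.

Near $\Sigma$ we have $\Psi'=\Psi+sF^2/2$. On $\Sigma$ this gives $G'=G+s\,dF\otimes dF$, hence $G'X=(1+\mu)dF$ and $X'=X/(1+\mu)$. Using $F=0$ and $dF(v)=0$, we also find
\[
D^3(sF^2/2)(v,v,X)=s\,D^2F(v,v)\,dF(X)=\mu P .
\]
Consequently,
\[
P'^*=P-\frac{(P-P^*)+\mu P}{1+\mu}=\frac{P^*}{1+\mu}.\qedhere
\]
\end{proof}

\begin{theorem}[convexification]\label{thm:convex}
Let $\alpha\neq\pm1$ and $\delta>0$. Let $\Psi$ be a potential and $\Omega_0\subset\R^n$ a domain. There are $\rho\in C_c^\infty(\R^n)$ with $\|\rho\|_{C^2}<\delta$ and a domain $\Omega$ isotopic to $\Omega_0$, such that $\Psi+\rho$ is a potential for which $\Omega$ is $\alpha$-convex.
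\end{theorem}
\begin{proof}
Let $F$ define $\Omega_0$, and choose $A>0$ with $Q>-A$ on $\mcT(F)$. We modify $(\Psi,F)$ in $n$ steps so that, after step $j$,
\begin{equation}\label{eq:induction}
Q+A\sum_{i>j}(v^i)^2>0\qquad\text{on }\mcT(F).
\end{equation}
This holds for $j=0$, and for $j=n$ it is the assertion.

Suppose it holds for $j-1$, and let $a>0$ be the minimum of its left-hand side. Since $\beta\neq0,1$, we can define, for $0<\sigma\le\frac12$,
\[
u(t)=-\frac{A}{1-\beta}\Big(\frac2\sigma\cos t+\cos2t\Big),\qquad w(t)=\frac{2A}{\beta\sigma}\cos t .
\]
Both functions have mean zero, and yet
\begin{equation}\label{eq:key}
(1-\beta)\,u(t)+\beta\,(1+\sigma\cos t)\,w(t)=A\qquad\text{for all }t .
\end{equation}
Apply Lemma \ref{lem:corr}. Then apply Lemma \ref{lem:stretch} to $(\Psi_k,F_k)$ with $\nu=\sigma\cos(k\theta^j)$. The total change of the potential is supported in a fixed compact set. Its $C^2$-norm is at most $C\sigma+O_\sigma(1/k)$, with $C$ independent of $\sigma$ and $k$. We take first $\sigma$ small and then $k$ large. The change is then smaller than $\delta/n$, and the result is a potential.

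By \eqref{eq:corr}, \eqref{eq:stretch} and \eqref{eq:key}, the new pair satisfies
\[
Q_{\rm new}=Q+A(v^j)^2+\beta\sigma\cos(k\theta^j)P^*+O_\sigma(1/k)\qquad\text{on }\mcT(F_k).
\]
Here $Q$ and $P^*$ are fixed continuous functions of $(\theta,v)$. The sets $\mcT(F_k)$ are uniformly bounded and accumulate only on $\mcT(F)$ as $k\to\infty$. Hence
\[
Q_{\rm new}+A\sum_{i>j}(v^i)^2\geq a-C\sigma-o(1)\qquad(k\to\infty).
\]
This is positive for small $\sigma$ and large $k$, which proves \eqref{eq:induction} for $j$.
\end{proof}

\begin{remark}[the flat connections]
The condition $\alpha\neq\pm1$ is necessary. For $\alpha=\pm1$ the connection is the Euclidean one in the global coordinates $\theta$ or $D\Psi$. Every component of an $\alpha$-convex domain is then an ordinary convex body in these coordinates.
\end{remark}

\subsection{Passage to Finite Families}\label{sec:finite}

\begin{lemma}[approximation by softmax families]\label{lem:approx}
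Let $\Psi$ be a potential, $K$ a closed ball and $\delta>0$. There are $k,R_0>0$ such that, for every sufficiently large $c$, some $W\in\R^{c\times n}$ with $R(W)<R_0$ satisfies
\[
\big|D^i(k^{-1}\psi_W-\Psi)\big|<\delta\quad\text{on }K,\qquad i=2,3.
\]
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(\R^n)$ be nonnegative and equal to $1$ near $K$. Set
\[
Z_k(\theta)=\int\chi(y)\exp\big(k[\Psi(y)+\la D\Psi(y),\theta-y\ra]\big)\,dy .
\]
Taylor's formula with $y=\theta+z$ gives $Z_k=k^{-n/2}e^{k\Psi}J_k$, where
\[
J_k(\theta)=k^{n/2}\int\chi(\theta+z)e^{-kB(\theta,z)}dz,\qquad
B(\theta,z)=\int_0^1s\,G(\theta+sz)(z,z)\,ds .
\]
For $\theta\in K$ and $\theta+z\in\operatorname{supp}\chi$ we have $B\geq a|z|^2$ with $a>0$, and $|D_\theta^iB|\leq C|z|^2$ for $0\leq i\leq3$. So the $\theta$-derivatives of the integrand up to order three are bounded by $C(1+k|z|^2)^3e^{-ak|z|^2}$. Hence $J_k$ is bounded in $C^3(K)$, uniformly for $k\geq1$. It also has a uniform positive lower bound, because $B\leq C|z|^2$ and $\chi=1$ near $K$. It follows that $D^i(k^{-1}\log Z_k-\Psi)=O(1/k)$ on $K$ for $i=2,3$. Fix $k$ large.

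Riemann sums approximate $Z_k$ in $C^3(K)$ by finite sums $\sum_b\lambda_be^{\la T_b,\theta\ra}$ with $\lambda_b>0$. Fix a sufficiently accurate one. Let $W$ contain the row $T_b$ exactly $N_b$ times, where $\sum_bN_b=c$ and $N_b/c\to\lambda_b/\sum_{b'}\lambda_{b'}$ as $c\to\infty$. The derivatives of $\psi_W$ then converge on $K$ to those of the logarithm of this sum, and $R(W)$ stays bounded.
\end{proof}

\begin{theorem}[convex domains in statistical manifolds]\label{thm:stat}
Let $\alpha\neq\pm1$ and let $\Omega_0\subset\R^n$ be a domain.
\begin{enumerate}[(A)]
\item Consider the standard simplex with $n+1$ labels, and let $\veps\geq0$ and $\delta>0$. There is $\rho\in C_c^\infty(\R^n)$ with $\|\rho\|_{C^2}<\delta$ such that $\psi+\frac\veps2|\theta|^2+\rho$ is a potential with an $\alpha$-convex domain $\Omega$ isotopic to $\Omega_0$.
\item There are a domain $\Omega$ isotopic to $\Omega_0$ and constants $\veps_0,R_0>0$ with the following property. For every sufficiently large $c$, there is a nonempty open set of matrices $W\in\R^{c\times n}$ with $R(W)<R_0$ such that $\Omega$ is $\alpha$-convex for $\Psi_{W,\veps}$ for all $\veps\in[0,\veps_0]$.
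\end{enumerate}
\end{theorem}
\begin{proof}
Part (A) is a case of Theorem \ref{thm:convex}. For (B), apply that theorem to any potential, and call the resulting pair $\Psi,\Omega$. By \eqref{eq:hess}, $\alpha$-convexity of $\Omega$ is an open condition on the second and third derivatives of the potential on a ball $K\supset\Omega$. By Lemma \ref{lem:approx} it holds for $k^{-1}\Psi_{W,\veps}$ when $\veps/k$ is small, and hence for $\Psi_{W,\veps}$. The inequalities in that lemma are open conditions on $W$. They force $D^2\psi_W\succ0$ on $K$, so the rows of $W$ affinely span $\R^n$.
\end{proof}

\section{Non-Convergence and Blow-Up}\label{sec:flows}
Convex domains trap the flow. We use a trapped circle in Section \ref{sec:nonconv}, and a circle together with a sphere in Section \ref{sec:blowup}.

\subsection{Failure of Convergence}\label{sec:nonconv}

\begin{lemma}[trapping]\label{lem:trap}
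Let $\Omega$ be $\alpha$-convex. There are $C_0>0$ and an open set $\Omega'\subset\Omega$, whose inclusion is a homotopy equivalence, with the following property. For any metrics $h_t$, a solution of \eqref{eq:flow} with $\theta_0(M)\subset\Omega'$ stays in $\Omega$ as long as it exists and $C_0m^2t<1$.
\end{lemma}
\begin{proof}
For large $L$, the form $\nabla^2F+L\,dF\otimes dF$ is positive definite on $\partial\Omega$. It remains so on a collar $\{-b\leq F\leq0\}$ without critical points of $F$, and there $\nabla^2e^{LF}\succ0$. Let $\chi$ be smooth, convex and nondecreasing, with $\chi=0$ on $(-\infty,e^{-Lb}]$ and $\chi(1)=1$. Then $f=\chi(e^{LF})$ satisfies $\nabla^2f\succeq0$ on $\Omega$. It vanishes on $\Omega'=\{F<-b\}$ and equals $1$ on $\partial\Omega$. While the solution lies in $\Omega$, \eqref{eq:chain} gives $(\partial_t-\Delta_{h_t})f(\theta)\leq C_0m^2$. The maximum principle yields $f(\theta_t)\leq C_0m^2t<1$, so $\partial\Omega$ is not reached.
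\end{proof}

\begin{theorem}[non-convergence]\label{thm:nonconv}
Let $n\geq2$, $\alpha\neq\pm1$, $m=0$ and $M=\R^2/\Z^2$. Let $\Psi$ be any potential that Theorem \ref{thm:stat} (A) or (B) provides for a tubular neighborhood $\Omega_0$ of a circle.
\begin{enumerate}[(i)]
\item There are $d>0$ and a nonempty $C^0$-open set of initial maps such that, for every choice of the metrics $h_t$, one has $\operatorname{diam}\theta_t(M)\geq d$ as long as the solution exists.
\item If $\alpha=0$, the metric $G$ has a nonconstant closed geodesic. Hence the flow on the flat torus has a nonconstant stationary solution.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take all maps $M\to\Omega'$ that are not null-homotopic. By Lemma \ref{lem:trap} the flow is a homotopy in $\Omega$, so $\theta_t$ is never null-homotopic in $\Omega$. It suffices to let $d$ be a Lebesgue number of a cover of $\Omega$ by contractible relatively open sets.

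(ii) Run the flow on a circle, starting from a noncontractible loop in $\Omega'$. It stays in $\Omega$. In one space dimension the Bochner formula has no curvature term, so $|d\theta|_G^2$ is a subsolution. The solution is therefore global, with uniformly bounded derivatives. By \eqref{eq:energy}, it converges along a sequence of times to a closed geodesic $\gamma$ in the same free homotopy class. The map $x\mapsto\gamma(x^1)$ is stationary on the flat torus.
\end{proof}

Part (i) covers every state-dependent or learned choice $h_t=\mathcal O(\theta_t)$. Part (ii) excludes any functional that decreases strictly along all nonconstant solutions.

\subsection{Finite-Time Blow-Up}\label{sec:blowup}
In this section $\alpha=0$ and $(M,h)$ is a surface. We use the following known result.

\begin{theorem}[no-neck theorem {\cite{QT}; see \cite[Thm.~1.1 and Sec.~2]{WWZ}}]\label{thm:QT}
Let $u_l$ be smooth maps from $M$ to a closed Riemannian manifold, with bounded energies and with tension fields bounded in $L^2$. After passing to a subsequence, the following holds for each $d>0$ and all large $l$. The surface $M$ is the union of a fixed finite number of compact regions of two kinds.
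\begin{enumerate}[(i)]
\item Body and bubble regions. Each is a fixed smooth compact domain, in the case of a bubble after a translation and dilation of a conformal coordinate, and $u_l$ converges uniformly on it.
\item Necks. These are annuli on which the oscillation of $u_l$ is less than $d$.
\end{enumerate}
\end{theorem}

It applies to maps into a domain $\Omega$, because $G$ extends from a neighborhood of $\Omega$ to a metric on a large torus.

Let $Y=S^1\vee S^2$, with $S^1=\R/\Z$. For $n\geq3$, a smooth regular neighborhood of a copy of $Y$ in $\R^n$ is a domain homotopy equivalent to $Y$. For $n=3$ one may take a solid torus with an open ball removed.

Let $\pi\colon\Omega\to Y$ be a homotopy equivalence, and let $\xi\colon\Omega\to\R/\Z$ be $\pi$ followed by the collapse of the sphere. Both maps need only be continuous. If $u\colon M\to\Omega$ and $\xi\circ u$ is null-homotopic, the \textit{width} of $u$ is the oscillation of a real-valued lift of $\xi\circ u$.

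\begin{lemma}[bounded width]\label{lem:width}
For each $\Lambda$, the width is bounded on the set of such maps $u$ with $E(u)+\|\tau(u)\|_{L^2}\leq\Lambda$.
\end{lemma}
\begin{proof}
Otherwise take a sequence $u_l$ whose widths tend to infinity, and apply Theorem \ref{thm:QT} with small $d$. By uniform convergence, the body and bubble regions can be subdivided, independently of $l$, into connected compact pieces on which $u_l$ has small oscillation. Since $\xi$ is uniformly continuous, $M$ is covered by a fixed number $N$ of connected compact sets, each of which $\xi\circ u_l$ maps into an arc of length $\frac12$. The lift oscillates by at most $\frac12$ on each set. As $M$ is connected, the width is at most $N/2$, a contradiction.
\end{proof}

\begin{theorem}[finite-time blow-up]\label{thm:blowup}
Let $n\geq3$ and $\alpha=0$. Let $\Psi,\Omega$ be any pair that Theorem \ref{thm:stat} (A) or (B) provides for a domain $\Omega_0$ homotopy equivalent to $Y$. There is $E_0<\infty$ with the following property. For every closed oriented surface $(M,h)$, every $m\geq0$ and every $T>0$, there is a nonempty $C^1$-open set of smooth initial maps of energy less than $E_0$ whose maximal solutions satisfy
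\[
T_{\max}\leq T,\qquad \theta_t(M)\subset\Omega\quad(t<T_{\max}),\qquad
\limsup_{t\uparrow T_{\max}}\|d\theta_t\|_{L^\infty}=\infty .
\]
\end{theorem}
\begin{proof}
\textit{Initial maps.} Choose a homotopy inverse of $\pi$ with values in $\Omega'$. We may represent it by a smooth loop $\gamma\colon\R/\Z\to\Omega'$ with $\gamma(0)=y_0$, and a smooth map $\omega\colon\R^2\cup\{\infty\}\to\Omega'$ with $\omega(z)=y_0$ for $|z|\geq\frac12$. Fix two disjoint conformal unit discs in $M$. Let $\chi\colon[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$.

For an integer $l\geq1$ put $r=e^{-l^2}$. Let $u_l=\omega$ on the first disc and $u_l=y_0$ outside both discs. On the second disc, set
\[
u_l(z)=
\begin{cases}
\gamma\big(l\,\chi(\log|z|/\log r)\big),& r\leq|z|\leq1,\\
\omega(z/r),&|z|\leq r .
\end{cases}
\]
This is a smooth map into $\Omega'$. By conformal invariance of the energy,
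\[
E(u_l)\leq2E(\omega)+\frac{Cl^2}{|\log r|}=2E(\omega)+C<E_0,
\]
for a constant $E_0$ independent of $l$ and of $(M,h)$.

\textit{Their width.} The universal cover of $Y$ is the real line with a sphere $S_i$ attached at each integer $i$. The map $\pi\circ u_l$ lifts to this cover. Collapsing the complement of $S_i$ assigns to the lift a degree on $S_i$. By construction, these degrees are nonzero on two spheres $S_i$ and $S_{i+l}$. Homotopies lift and preserve degrees. So for every $u$ homotopic to $u_l$ in $\Omega$, a lift of $\pi\circ u$ meets both spheres, and the width of $u$ is at least $l$.

\textit{Blow-up.} Decrease $T$ so that $C_0m^2T<1$. Let $\mathcal U_l$ be the set of maps $M\to\Omega'$ that are homotopic to $u_l$ and have energy less than $E_0$. It is nonempty and $C^1$-open. Suppose a solution starting in $\mathcal U_l$ is smooth on $[0,T]$. It stays in $\Omega$ by Lemma \ref{lem:trap}, and \eqref{eq:energy} gives
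\[
E(\theta_t)+\int_0^t\|\partial_s\theta\|_{L^2}^2\,ds\leq E_1:=E_0+m^2\operatorname{vol}(M)\osc_\Omega\varphi .
\]
At some time $t\leq T$ we therefore have $\|\partial_t\theta\|^2_{L^2}\leq E_1/T$. At that time both $E(\theta_t)$ and the $L^2$-norm of $\tau(\theta_t)=\partial_t\theta-m^2\theta_t$ are bounded independently of $l$. But $\theta_t$ has width at least $l$. For large $l$ this contradicts Lemma \ref{lem:width}.

Hence $T_{\max}\leq T$ on $\mathcal U_l$. These solutions stay in the compact set $\Omega$, so their gradients are unbounded.
\end{proof}

\begin{remark}[large regularization]
In type (A) with four labels, $\veps$ may exceed the threshold \eqref{eq:source} by any amount, and the regularizer $\veps\II+D^2\rho$ is uniformly as close to $\veps\II$ as desired. In both types, the label probabilities stay bounded away from zero. The singularity is thus unrelated to the degeneration of $\fr$ at the boundary of the simplex.
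\end{remark}

\section{Matching Bounds}\label{sec:bounds}
This section treats the basic case only: $h$ is fixed, $\alpha=0$ and $m=0$. The dimension of $M$ is arbitrary unless specified. We say that \textit{the flow converges} if every smooth initial map has a global smooth solution that tends uniformly to a constant.

\subsection{The Amount of Regularization}
The following criterion is of a classical kind, cf.~\cite{DL}. We include a proof of the form needed here.

\begin{lemma}[convex exhaustion]\label{lem:exh}
If some function $F$ tends to $+\infty$ at infinity and satisfies $\nabla^2F\succ0$ on $\R^n$, then the flow converges.
\end{lemma}
\begin{proof}
By \eqref{eq:chain}, a solution stays in a compact sublevel set $K$ of $F$. On $K$ we have $\nabla^2F\succeq aG$ for some $a>0$.

Suppose $|d\theta|$ is unbounded on the maximal time interval. Rescale parabolically at points where it attains its running maximum. Interior estimates give a smooth limit flow $u\colon(-\infty,0]\times\R^{\dim M}\to K$ with bounded derivatives and $|du|(0,0)=1$. Let $k_s$ be the Euclidean heat kernel and put $e(s)=\int|du|^2(-s,\cdot)\,k_s$. Then
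\[
\frac{d}{ds}\int F(u(-s,\cdot))\,k_s\geq a\,e(s),
\]
so $\int_0^\infty e(s)\,ds<\infty$. Struwe's monotonicity formula \cite{Str} states that $s\,e(s)$ is nondecreasing; its integrations by parts are justified here by the bounded derivatives. Hence $e\equiv0$, a contradiction.

The solution is therefore global, and all its derivatives are uniformly bounded. Since $\frac{d}{dt}\int_MF(\theta)\leq-2aE(\theta)$ and $E$ is nonincreasing, $E(\theta_t)\to0$. So $\theta_t$ converges uniformly to a constant along a sequence of times. Small geodesic balls about this constant are invariant, by \eqref{eq:chain} applied to the squared distance. This gives full convergence.
\end{proof}

\begin{proposition}[sufficient regularization]\label{prop:suff}
The flow for $\Psi_{W,\veps}$ converges in each of the following cases:
\begin{enumerate}[(i)]
\item $W$ defines any softmax family and $\veps>R(W)^2/8$;
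\item $W$ defines the standard simplex and $\veps\geq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $q$ be an interior point of the convex hull of the rows. Then $F=\psi_W-\la q,\theta\ra$ tends to $+\infty$ at infinity. By \eqref{eq:hess} and \eqref{eq:cumulants},
\[
\nabla^2F(v,v)=\sum_ap_a\tilde v_a^2\big(1-\tfrac12\tilde X_a\big),\qquad X=G^{-1}(\eta-q).
\]
By Lemma \ref{lem:exh}, it suffices to show $\tilde X_a<2$ for all $a$.

(i) The center of the smallest ball containing the rows lies in their convex hull. So we can choose $q$ with $|W_a-q|^2<8\veps$ for all $a$. Put $y=\eta-q$ and $z=W_a-q$. Completing the square and using $G\succeq\veps\II$ gives
\[
\tilde X_a=\la z-y,G^{-1}y\ra\leq\tfrac14\la z,G^{-1}z\ra\leq\frac{|z|^2}{4\veps}<2 .
\]

(ii) Take $q=(1/c,\dots,1/c)$ and put $X^0=0$, so that $\tilde X_a=X^a-\sum_ip_iX^i$. The equations $GX=\eta-q$ and their sum read
\[
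p_i\tilde X_i=p_i-\frac1c-\veps X^i\quad(i\geq1),\qquad
p_0\tilde X_0=p_0-\frac1c+\veps\sum_{i\geq1}X^i .
\]
Let $a$ maximize $X^a$, and hence $\tilde X_a$. If $a\geq1$, then $X^a\geq0$. If $a=0$, then all $X^i\leq0$. In both cases $\tilde X_a<1$.
\end{proof}

\begin{corollary}[the order $R^2$ is optimal]\label{cor:order}
There is an absolute constant $\kappa>0$ with the following property. For every $R>0$ and every sufficiently large $c$, some $W\in\R^{c\times3}$ with $R(W)=R$ admits finite-time blow-up on every closed oriented surface, for all $0\leq\veps\leq\kappa R^2$.
\end{corollary}
\begin{proof}
Take type (B) in Theorem \ref{thm:blowup} with $n=3$, and put $\kappa=\veps_0/R_0^2$. Replace $W$ by $\lambda W$ with $\lambda=R/R(W)$. Since $\Psi_{\lambda W,\lambda^2\veps}(\theta)=\Psi_{W,\veps}(\lambda\theta)$, the two flows differ by a linear change of coordinates. Finally, $\lambda^2\veps_0\geq\kappa R^2$.
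\end{proof}

\subsection{The Dimension of the Family}

\begin{proposition}[low dimensions]\label{prop:dim}
If $n=1$, the flow converges for every potential. If $n=2$, $M$ is a surface, and $G$ is uniformly positive definite and bounded together with each of its derivatives, then every solution is global.
\end{proposition}
The condition on $G$ holds for potentials of the forms (A) and (B) whenever $\veps>0$.
\begin{proof}
For $n=1$, the arclength coordinate turns \eqref{eq:flow} into the heat equation.

Let $n=2$ and suppose $T_{\max}<\infty$. Then $d\theta$ is unbounded, since otherwise $|(\partial_t-\Delta_h)\theta|\leq C$ would bound $\theta$ as well. Rescale as in Lemma \ref{lem:exh}, and translate the target so that the base point is mapped to $0$. Along a subsequence, the translated metrics converge to a metric $G_\infty$ with the same bounds.

The integral $\iint|\partial_t\theta|^2$ is finite by \eqref{eq:energy} and is scale invariant on surfaces. The limit is therefore independent of time. It is a nonconstant harmonic map $u\colon\mathbb C\to(\R^2,G_\infty)$ of finite energy. Its Hopf differential is holomorphic and integrable, hence zero. Being weakly conformal and harmonic between surfaces, $u$ is holomorphic or antiholomorphic.

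The target is bi-Lipschitz to the plane, so it is conformally $\mathbb C$ and has infinite area. By Picard's theorem, $u$ omits at most one point. Its energy is thus infinite, a contradiction.
\end{proof}

\subsection{The Entropy Lyapunov Functional}
On the standard simplex, with $\Psi=\psi+\frac\veps2|\theta|^2$, the functional of \cite[Prop.~4.10]{CBPAS} is
\[
\Phi(\theta)=\int_M\varphi(\theta)=\int_M\Big(-H+\frac\veps2|\theta|^2\Big),\qquad H=-\sum_ap_a\log p_a .
\]
Although the flow needs no regularization there, this functional does.

\begin{proposition}[sharp Lyapunov threshold]\label{prop:lyap}
There is a number $\veps_c$, depending only on $c$, such that $\Phi$ is nonincreasing along all solutions if and only if $\veps\geq\veps_c$. As $c\to\infty$,
\[
\veps_c=\frac{\log c}{12\sqrt3}+O(\log\log c).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:hess} and $d\varphi=G\theta$, we have $\nabla^2\varphi=\veps\II+\mathcal B$. Here $\mathcal B=\fr+\frac12D^3\psi(\cdot,\cdot,\theta)$ is the matrix of \cite[Lemma~4.9]{CBPAS}. Put $\veps_c=-\inf_{\theta,\,|v|=1}\mathcal B(v,v)$. If $\veps\geq\veps_c$, integrating \eqref{eq:chain} shows that $\Phi$ is nonincreasing. Otherwise $\veps+\mathcal B(v,v)<0$ at some point $y$ for some unit vector $v$. Then $\Phi$ initially increases for the datum $y+fv$, where $f$ is any small nonconstant function.

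Let $|v|=1$, $v^0=0$ and $\bar v=\sum_ap_av^a$. Since $\tilde\theta_a=\log p_a+H$, \eqref{eq:cumulants} gives
\[
\mathcal B(v,v)=\sum_ap_a(v^a-\bar v)^2\big(1+\tfrac12(\log p_a+H)\big).
\]
Expand the square, and use $|p_a\log p_a|\leq1$ and $\sum_a(p_a\log p_a)^2\leq1$. Uniformly in $c$, $\theta$ and $v$, this yields
\begin{equation}\label{eq:B}
-\mathcal B(v,v)=\frac H2\Big(2\bar v^2-\sum_ap_a(v^a)^2\Big)+O(1).
\end{equation}
We use that $\max_{0\leq s\leq1}s(1-s)(2s-1)=1/(6\sqrt3)$.

For the lower bound, take $v=e_1$, let $p_1=s$ be the maximizer, and make the other probabilities equal. Then $H=(1-s)\log c+O(1)$, and the bracket in \eqref{eq:B} equals $s(2s-1)$.

For the upper bound, put $b=(\log c)^{-2}$. Let $s$ be the total mass of the labels with $p_a\geq b$, and let $S\leq s$ be their contribution to $\sum_ap_a(v^a)^2$. The Cauchy-Schwarz inequality gives $|\bar v|\leq\sqrt{sS}+\sqrt b$. So the bracket in \eqref{eq:B} is at most $s(2s-1)_++O(\sqrt b)$. Moreover,
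\[
0\leq H\leq\log c\qquad\text{and}\qquad H\leq(1-s)\log c+\log(1/b)+1 .
\]
Substitution in \eqref{eq:B} completes the proof.
\end{proof}

\begin{remark}[fixed metric]
The statement in \cite{CBPAS} also allows state-dependent metrics. The computation there does not differentiate the volume form in time, and we compare with it only for fixed $h$.
\end{remark}

\section{Conclusion}
\subsection{Summary}
\paragraph{Limits of the Hessian structure.} For $\alpha\neq\pm1$, being an exponential family places no restriction on the topology of convex domains. Closed Fisher-Rao geodesics appear in dimension two, and blow-up for open sets of data in dimension three.

\paragraph{Role of regularization.} In the basic case, the standard simplex needs no regularization for convergence, and needs the order $\log c$ for monotonicity of $\Phi$. General softmax families need the order $R^2$ in the worst case, however large the number of labels.

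\subsection{Further Work}
The best constant in Proposition \ref{prop:suff}(i) lies between $\kappa$ and $1/8$. We have not estimated $\kappa$, nor the number of labels in the examples of type (B). We also do not know whether convergence can fail on the full simplex when $\veps\II$ is replaced by another \textit{constant} positive definite matrix.

\end{document}
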